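\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{The Order of the Optimal Redundancy of Asymmetric Encoding-Decoding Schemes for Diophantine Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the least redundancy $R_N$ of an asymmetric encoding-decoding scheme (AEDS) with $N$ states for every Diophantine i.i.d.~source, up to source-dependent constant factors in the redundancy and in $N$. Every non-dyadic source with algebraic probabilities is Diophantine, and the sources that are not Diophantine form a set of Hausdorff dimension zero. The answer is an explicit function of the source probabilities, and it is attained by a state-divided AEDS. For every i.i.d.~source on a finite alphabet, we improve the bound $R_N=O(1/N)$ of Yamamoto and Iwata to $R_N=o(1/N^2)$, and we show that no faster rate holds for all sources. For a source on $d$ symbols drawn from a density, $R_N$ has the exact order $((\log N)/N)^{2+2/(d+1)}$ in probability, including the logarithmic factor.
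\end{abstract}

\begin{IEEEkeywords}
AEDS, ANS, redundancy, number of states, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}
The tabled variant of asymmetric numeral systems (tANS), due to Duda \cite{Duda}, compresses data by table lookups. Its memory is governed by the number $N$ of states, so it is natural to ask how fast the redundancy can decrease with $N$. Duda predicted the order $1/N^2$. Yokoo and Dub\'e \cite{YD} studied the convergence to zero. Kosolobov \cite{Kos} proved a bound $O(d/N)$ for $d$ symbols, apart from the loss in rounding the probabilities, and showed that it is tight in the worst case when $d$ is comparable to $N$. Steiner, De Vita, and Bezati \cite{SDB} constructed tables of optimal discrepancy.

Yamamoto and Iwata \cite{YI} generalized the tANS to the asymmetric encoding-decoding scheme (AEDS). They also introduced an intermediate class, the state-divided AEDS (sAEDS). Their Theorem 7 states that an sAEDS with $N$ states attains redundancy $O(1/N)$ when the source probabilities are multiples of $1/N$. They left open the problem of finding the optimal AEDS for a given $N$.

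In this paper, we find the order of the least redundancy $R_N(p)$ of an AEDS for an individual source $p$. For an integer $k\geq1$ and a real number $K\geq1$, define
\begin{align}
\Delta(k)=\Bigl|1-\sum_{s}p(s)\,\mathrm{e}^{2\pi\mathrm{i}k\lg p(s)}\Bigr|,\qquad
\Psi(K)=\min_{1\leq k\leq K}\frac{\Delta(k)+2^{-K/k}}{k^2}. \label{eq-def}
\end{align}
Our main result is that, for every source satisfying the mild Diophantine condition \eqref{eq-dio}, there is a constant $C$ such that
\begin{align}
10^{-5}\,\Psi(CN)\leq R_N(p)\leq C\,\Psi(N/C) \label{eq-main}
\end{align}
for all large $N$. The upper bound needs no condition on the source, and it gives $R_N(p)=o(1/N^2)$. The codes that attain it are sAEDSs; we claim no new upper bound for the tANS.

The formula can be read as follows. A good code places the logarithms of its state probabilities near $k$ equally spaced points modulo 1, which costs $\Delta(k)/k^2$ bits. The $N/k$ states near each point act as the binary digits of the probability of that point. Their limited number gives the second term in \eqref{eq-def}.

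Diophantine properties of the numbers $\lg p(s)$ were used for variable-to-variable codes by Khodak \cite{Khodak} and by Bugeaud, Drmota, and Szpankowski \cite{BDS}. The sum in \eqref{eq-def} appears in the analysis of the Shannon code; see \cite{MS}. Reznik \cite{Reznik} related redundancy to rational approximation of $p$ itself. For random sampling, Draper and Saad \cite{DS} derived space lower bounds from the fractional parts of the information contents of states, and the phases in Section \ref{sec-lower} are an analogue of these. Other borrowed techniques are credited where they are used.

In Section \ref{sec-def}, we define the codes and the sources. In Section \ref{sec-upper}, we construct the sAEDS. In Section \ref{sec-lower}, we derive lower bounds for every AEDS. In Section \ref{sec-large}, we combine the bounds and treat large $N$. The proofs are collected in the Appendix.

We write $\lg$ for $\log_2$ and $\|t\|$ for the distance from $t$ to the nearest integer. The circle $\T=\mathbb{R}/\mathbb{Z}$ carries the Lebesgue measure, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the norms of functions on $\T$. Unless otherwise stated, constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the source.

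\section{Redundancy of AEDS}\label{sec-def}
\subsection{AEDS and sAEDS}
Let $\cS$ be an alphabet with $2\leq d=|\cS|<\infty$. A \emph{source} is an i.i.d.~source with distribution $p=\{p(s)\,|\,s\in\cS\}$ such that $p_{\min}=\min_sp(s)>0$. Its entropy is $H(p)$.

An AEDS \cite{YI} has a finite set $\cX$ of states and, for each $x\in\cX$, two functions
\begin{align*}
E_x:\cS\to\{0,1\}^*,\qquad F_x^-:\cS\to\cX.
\end{align*}
The encoder reads $s_1s_2\cdots s_n$ backward. On reading $s$ in state $x$, it outputs $E_x(s)$ and moves to $F^-_x(s)$. For each $y\in\cX$, the words $E_x(s)$ of the pairs $(x,s)$ with $F_x^-(s)=y$ must be distinct and form a prefix-free set. Hence the decoder can retrace the transitions from the last state of the encoder. The lengths $l(x,s)$ of the words $E_x(s)$ satisfy
\begin{align}
\sum_{(x,s):\,F_x^-(s)=y}2^{-l(x,s)}\leq1\qquad\text{for each }y\in\cX. \label{eq-kraft}
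\end{align}
Conversely, any nonnegative integers satisfying \eqref{eq-kraft} are the lengths of an AEDS. An AEDS is an \emph{sAEDS} if each state is entered by exactly one source symbol.

For a stationary distribution $Q$ of the states, the average code length and the redundancy are
\begin{align}
L=\sum_{x\in\cX}\sum_{s\in\cS}Q(x)p(s)\,l(x,s),\qquad R=L-H(p). \label{eq-L}
\end{align}
Let $R_N(p)$ be the infimum of $R$ over all AEDSs with at most $N$ states and all their stationary distributions.

\begin{remark}
The chain of states is assumed in \cite{YI} to be irreducible and aperiodic. We do not impose this, because from any initial state the expected length per symbol converges to \eqref{eq-L} for some stationary $Q$. Our lower bounds hold for every stationary $Q$. Our codes have the same $L$ for every initial state, so they can be made irreducible by deleting states. We do not claim that they are aperiodic.
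\end{remark}

\subsection{Diophantine sources}
The quantity $\Delta(k)$ measures how well the ideal code lengths $-\lg p(s)$ are approximated by multiples of $1/k$.

\begin{lemma}\label{lm-delta}
Let $a_s$, $s\in\cS$, be integers, and put $u_s=a_s+k\lg p(s)$. Then
\begin{align}
\Delta(k)\leq2\pi\Bigl|\sum_sp(s)u_s\Bigr|+2\pi^2\sum_sp(s)u_s^2. \label{eq-d1}
\end{align}
If $|u_s|\leq1/2$ for all $s$, then
\begin{align}
\sum_sp(s)u_s^2\leq\frac{\Delta(k)}{8},\qquad
\Bigl|\sum_sp(s)u_s\Bigr|\leq\Delta(k),\qquad
\Bigl|1-\sum_s2^{-a_s/k}\Bigr|\leq\frac{\Delta(k)}{k}. \label{eq-d2}
\end{align}
\end{lemma}

We call a source \emph{Diophantine} if there is a constant $A\geq1$ such that
\begin{align}
\max_{s\in\cS}\|k\lg p(s)\|\geq(2k)^{-A}\qquad\text{for all integers }k\geq1. \label{eq-dio}
\end{align}
A source is \emph{dyadic} if every $p(s)$ is a power of 2. In that case the Huffman code gives $R_N(p)=0$ for all $N$.

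\begin{lemma}\label{lm-dio}
Every non-dyadic source with algebraic (in particular, rational) probabilities is Diophantine. The sources that are not Diophantine form a set of Hausdorff dimension zero.
\end{lemma}

Besides $\Psi$, we use
\begin{align}
\rho(K)=\min_{1\leq k\leq K}\frac{\Delta(k)}{k^2},\qquad K\geq1.
\end{align}
Both $\rho$ and $\Psi$ are non-increasing.

\begin{lemma}\label{lm-psi}
For every source, $K^2\Psi(K)\to0$ as $K\to\infty$.
\end{lemma}
Lemmas \ref{lm-delta}--\ref{lm-psi} are proved in Appendix \ref{app-pre}.

\section{sAEDS based on a cut set}\label{sec-upper}
The states of a tANS can be viewed as intervals of equal length. In this section, we use intervals of many different lengths.

\subsection{Cut sets and average code length}
A \emph{cut set} is a nonempty set $\cM\subset(0,\infty)$ such that $2\cM=\cM$, the set $\cM\cap[1,2)$ is finite, and any two consecutive points differ by $2^i$ for some integer $i$. Its points are called \emph{cuts}. An interval $I=[m,m')$ between consecutive cuts is called a \emph{gap}, and $|I|$ is its length. A \emph{splitting} is a family of non-decreasing maps $m\mapsto m_s$, $s\in\cS$, from $\cM$ to $\cM$ such that
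\begin{itemize}
\item $\sum_sm_s=m$ and $(2m)_s=2m_s$ for every cut $m$;
\item for every gap $[m,m')$, exactly one $s$ satisfies $m_s<m'_s$.
\end{itemize}

For a gap $I$ and a symbol $s$, there is a unique gap $\Phi_s(I)=[m,m')$ such that $I\subset[m_s,m'_s)$. It satisfies $\Phi_s(2I)=2\Phi_s(I)$. We take as states the classes $[I]=\{2^jI\,|\,j\in\mathbb{Z}\}$, and we set
\begin{align}
F^-_{[I]}(s)=[\Phi_s(I)],\qquad l([I],s)=\lg\frac{|\Phi_s(I)|}{|I|}. \label{eq-code}
\end{align}

The stationary distribution of these states is hard to control. We use instead the \emph{cut chain}. This is the finite Markov chain on the cuts modulo doubling that moves from $m$ to $m_s$ with probability $p(s)$.

\begin{lemma}\label{lm-dual}
The transitions and lengths \eqref{eq-code} define an sAEDS. If $m$ has a stationary distribution of the cut chain and $S\sim p$ is independent of $m$, then, for every initial state, the average code length is
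\begin{align}
L=\E\lg\frac{m}{m_S}. \label{eq-dual}
\end{align}
\end{lemma}
The proof, given in Appendix \ref{app-dual}, is an instance of Siegmund's duality for monotone Markov chains \cite{Sieg}. The cut $m$ behaves like the interval width of a finite-precision arithmetic coder \cite{HV}.

\subsection{Upper bound on the redundancy}
We choose a geometric sequence with ratio $2^{1/k}$, and we let the gaps shrink geometrically toward each of its points. The splitting maps the neighborhood of each point into the neighborhoods of other points of the sequence. This gives the following theorem.

\begin{theorem}\label{th-upper}
For every source, there are constants $\epsilon_0>0$ and $C_1$ with the following property. If $k\geq1$ is an integer, $0<\epsilon\leq\epsilon_0$, and $\Delta(k)\leq\epsilon$, then some sAEDS with at most $C_1k\lg(1/\epsilon)$ states satisfies
\begin{align}
L\leq H(p)+\frac{C_1\epsilon}{k^2}.
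\end{align}
\end{theorem}
The construction and the proof are given in Appendix \ref{app-upper}.

\section{Lower bounds on the redundancy of AEDS}\label{sec-lower}
In this section, we fix an arbitrary AEDS with at most $N$ states and a stationary distribution $Q$ with redundancy $R$. The states with $Q(x)>0$ form a closed set, and we discard the others.

\subsection{Phases of states}
The \emph{phase} of a state $x$ is $\theta(x)=\lg Q(x)\bmod1\in\T$. Let $X\sim Q$ and $S\sim p$ be independent, and put
\begin{align}
Y=F_X^-(S),\qquad Z=l(X,S)+\lg\frac{p(S)Q(X)}{Q(Y)}. \label{eq-Z}
\end{align}
Then $Y\sim Q$, and hence $\E Z=R$. Since code lengths are integers,
\begin{align}
\theta(X)+\lg p(S)\equiv\theta(Y)+Z\pmod1. \label{eq-phase}
\end{align}
When $R$ is small, the distribution of the phase is therefore almost invariant under the random walk with steps $\lg p(S)$.

\begin{lemma}\label{lm-drift}
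We have $R\geq0$ and $\E\|Z\|\leq\sqrt{5R}$. For every real $C^2$ function $g$ on $\T$,
\begin{align}
\bigl|\E g(\theta(X)+\lg p(S))-\E g(\theta(X))\bigr|\leq3R\,\|g''\|_\infty. \label{eq-drift}
\end{align}
\end{lemma}

The next lemma shows that the phases of a good code must be spread over the circle.

\begin{lemma}\label{lm-spread}
Let $0<h\leq1/2$. Assume that $\cX'\subset\cX$ satisfies $Q(\cX')\geq7/8$, and that the points of $\T$ within distance $h$ of $\theta(\cX')$ form a set of measure at most $1/2$. Then $R\geq10^{-4}\rho(100/h)$.
\end{lemma}

Lemmas \ref{lm-drift} and \ref{lm-spread} are proved in Appendix \ref{app-spread}. To avoid losing a logarithmic factor, we adapt the obstacle decomposition by which Ouyang, Spector, and Stockdale \cite{OSS} proved a weak-type bound for the Riesz transform. Taking $\cX'=\cX$ and $h=1/(4N)$ in Lemma \ref{lm-spread}, we obtain the following theorem.

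\begin{theorem}\label{th-lower1}
For every source and every $N\geq1$, we have $R_N(p)\geq10^{-4}\rho(400N)$.
\end{theorem}

\begin{remark}\label{rem-IL}
The same bound holds for every irreducible information-lossless encoder with $N$ states. By \cite[Theorem 1]{Merhav}, the matrix whose $(x,y)$ entry is the sum of $2^{-l(x,s)}$ over the transitions from $x$ to $y$ has spectral radius at most 1. Let $v$ be its positive left Perron vector, and replace $Q$ by $Q/v$ in the definitions of $\theta$ and $Z$. Then \eqref{eq-phase}, $\E Z=R$, and $\E[2^{-Z}|Y]\leq1$ hold. Appendix \ref{app-spread} uses no other property of the code.
\end{remark}

\subsection{Number of states near one phase}
Theorem \ref{th-upper} spends about $\lg(1/\epsilon)$ states on each of $k$ points, while Theorem \ref{th-lower1} accounts only for the factor $k$. We now show that an AEDS needs the logarithmic factor.

If only a few states have a phase near $t$, their total probability is close to $2^t$ times a number with few nonzero binary digits. This probability must stay almost unchanged when $t$ is shifted by many multiples of $\lg p(s)$. For a Diophantine source, there are too few numbers with sparse expansions for this to be possible. Binary expansions of probabilities play a related role in the Knuth--Yao sampler \cite{KY}.

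\begin{lemma}\label{lm-crowd}
For every Diophantine source, there are constants $0<\beta<1/2$ and $b_0$ with the following property. Let $b\geq b_0$ be an integer such that $2^b\leq N$ and $RN^2\leq2^{-18b}$. Call a state $x$ \emph{crowded} if more than $\beta b$ states have a phase within distance $1/N$ of $\theta(x)$. Then the crowded states have total probability at least $7/8$.
\end{lemma}

\begin{theorem}\label{th-lower2}
For every Diophantine source, there is a constant $C_2\geq2$ with the following property. For every AEDS with at most $N$ states, we have $R>0$, and some integer $k\geq1$ satisfies
\begin{align}
\Delta(k)\leq10^4Rk^2,\qquad k\lg\Bigl(2+\frac{1}{RN^2}\Bigr)\leq C_2N. \label{eq-lower2}
\end{align}
\end{theorem}
Lemma \ref{lm-crowd} and Theorem \ref{th-lower2} are proved in Appendix \ref{app-crowd}.

\section{Performance of the optimal AEDS for large $N$}\label{sec-large}
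Theorems \ref{th-upper} and \ref{th-lower2} match, and they give the main result.

\begin{theorem}\label{th-main}
For every Diophantine source, there is a constant $C$ such that
\begin{align*}
10^{-5}\,\Psi(CN)\leq R_N(p)\leq C\,\Psi(N/C)
\end{align*}
for all sufficiently large $N$. The upper bound holds for every source, and it is attained by an sAEDS.
\end{theorem}

Thus, for a Diophantine source, the restriction to sAEDSs costs only constant factors in the redundancy and in the number of states. We can also identify the best rate that holds for all sources.

\begin{theorem}\label{th-univ}
Every source satisfies $R_N(p)=o(1/N^2)$. Conversely, let $d\geq2$, and let $g(N)>0$ tend to $0$. Then there is a dense $G_\delta$ set of sources on $d$ symbols, each of which satisfies $R_N(p)>g(N)/N^2$ for infinitely many $N$.
\end{theorem}
Theorems \ref{th-main} and \ref{th-univ} are proved in Appendix \ref{app-main}.

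Finally, we evaluate $\Psi$ in two cases. The first is a source chosen at random. The second is the uniform source, which is treated numerically for small $N$ in \cite[Section III-D]{YI}.

\begin{corollary}\label{co-random}
Let $p$ be drawn from a probability density on the simplex of sources on $d$ symbols. For every $\delta>0$, there is a constant $C$, depending only on $\delta$ and the density, such that for each sufficiently large $N$,
\begin{align}
\frac1C\Bigl(\frac{\lg N}{N}\Bigr)^{2+\frac{2}{d+1}}\leq R_N(p)\leq C\Bigl(\frac{\lg N}{N}\Bigr)^{2+\frac{2}{d+1}} \label{eq-random}
\end{align}
holds with probability at least $1-\delta$.
\end{corollary}

\begin{corollary}\label{co-uniform}
Let $p$ be uniform on $d$ symbols, where $d$ is not a power of 2. Then $R_N(p)=O(((\lg N)/N)^3)$ along an infinite sequence of $N$. Moreover, $R_N(p)=\Theta(((\lg N)/N)^3)$ holds if and only if the continued fraction of $\lg d$ has bounded partial quotients.
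\end{corollary}
The corollaries are proved in Appendix \ref{app-cor}.

\section{Concluding Remarks}
We determined the optimal redundancy of the AEDS for every Diophantine source, up to constant factors in the redundancy and in the number of states. We also showed that $o(1/N^2)$ is the best rate valid for all sources.

For a non-dyadic source that is not Diophantine, our lower bound is only that of Theorem \ref{th-lower1}. We do not know whether such a source exists. Lemma \ref{lm-crowd} uses the fact that the phases of an AEDS are the logarithms of its stationary probabilities, so its proof does not cover the general encoders of Remark \ref{rem-IL}. It would be interesting to know whether those encoders can save the logarithmic factor.

\appendix

\subsection{Proofs of Lemmas \ref{lm-delta}--\ref{lm-psi}}\label{app-pre}
\emph{Lemma \ref{lm-delta}.} We have $\Delta(k)=|1-\sum_sp(s)\mathrm{e}^{2\pi\mathrm{i}u_s}|$. Since $|\mathrm{e}^{\mathrm{i}z}-1-\mathrm{i}z|\leq z^2/2$ for real $z$, the numbers $\Delta(k)$ and $2\pi|\sum_sp(s)u_s|$ differ by at most $2\pi^2\sum_sp(s)u_s^2$. This gives \eqref{eq-d1}.

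The first bound in \eqref{eq-d2} follows by taking real parts, since $1-\cos2\pi u\geq8u^2$ for $|u|\leq1/2$. Then $2\pi|\sum_sp(s)u_s|\leq(1+\pi^2/4)\Delta(k)$, which gives the second. The third follows from the first two, because $2^{-a_s/k}=p(s)2^{-u_s/k}$ and $|\mathrm{e}^z-1-z|\leq z^2$ for $|z|\leq1$.

\emph{Lemma \ref{lm-dio}.} Suppose that every $\lg p(s)$ is rational, say $p(s)=2^{-a_s/q}$. The numbers $2^{j/q}$, $0\leq j<q$, are linearly independent over $\mathbb{Q}$, and all terms of $\sum_s2^{-a_s/q}=1$ are positive. Hence $q$ divides every $a_s$, and $p$ is dyadic.

So a non-dyadic source has an irrational $\lg p(s)$. If $p(s)$ is algebraic, Baker's theorem \cite[Theorem 3.1]{Baker} gives a constant $C$ such that every nonzero number $k\ln p(s)+a\ln2$ with integers $k,a$ has absolute value at least $\max\{2,|k|,|a|\}^{-C}$. This implies \eqref{eq-dio}.

If $p$ is not Diophantine, then for each $A$ there are infinitely many $k$ with $\max_s\|k\lg p(s)\|<k^{-A}$. For one $k$, the vectors $(\lg p(s))_s$ with this property in a bounded region are covered by $O(k^d)$ cubes of side $2k^{-A-1}$. The dimension is thus at most $(d+1)/(A+1)$ for every $A$.

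\emph{Lemma \ref{lm-psi}.} Fix $0<\delta<1$. The return times of a rotation of a torus to a neighborhood of the origin have bounded gaps. Hence, for all large $K$, some $k\in[\delta K/2,\delta K]$ has $\Delta(k)\leq\delta^3$. Then $K^2\Psi(K)\leq4(\delta^3+2^{-1/\delta})/\delta^2$, which tends to $0$ with $\delta$.

\subsection{Proof of Lemma \ref{lm-dual}}\label{app-dual}
Fix a gap $J=[m,m')$, and let $s$ be the symbol with $m_s<m_s'$. Since each $\Phi_{s'}$ commutes with doubling, the transitions into $[J]$ correspond one-to-one to the gaps $I\subset[m_s,m_s')$, and they all carry the symbol $s$. The lengths of these gaps are powers of 2 with sum $m'_s-m_s=|J|$. Hence the lengths in \eqref{eq-code} are nonnegative integers that satisfy \eqref{eq-kraft} with equality, and we obtain an sAEDS.

Write $I<m$ if the gap $I$ lies to the left of the cut $m$. We claim that
\begin{align}
\Phi_s(I)<m\iff I<m_s. \label{eq-order}
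\end{align}
Indeed, let $\Phi_s(I)=[c,c')$, so that $I\subset[c_s,c'_s)$. If $c'\leq m$, then $c'_s\leq m_s$. Otherwise $c\geq m$, and then $c_s\geq m_s$.

Represent the initial state by a gap $I_n$ with left end in $[1,2)$, and put $I_{t-1}=\Phi_{s_t}(I_t)$. The codewords of $s_1\cdots s_n$ have total length $\lg(|I_0|/|I_n|)$. Take a cut $m^{(0)}\in[1,2)$, and put $m^{(t)}=(m^{(t-1)})_{s_t}$. By \eqref{eq-order}, for every integer $j$, we have $I_0<2^jm^{(0)}$ if and only if $I_n<2^jm^{(n)}$. For the least such $j$,
\begin{align*}
I_0\subset[2^{j-1}m^{(0)},2^jm^{(0)}),\qquad I_n\subset[2^{j-1}m^{(n)},2^jm^{(n)}).
\end{align*}
So $\lg|I_0|-j$ and $\lg m^{(n)}+j$ are bounded by constants depending only on $\cM$. The total length therefore differs by a bounded amount from
\begin{align*}
\lg\frac{m^{(0)}}{m^{(n)}}=\sum_{t=1}^n\lg\frac{m^{(t-1)}}{(m^{(t-1)})_{s_t}}.
\end{align*}
Let $m^{(0)}$ be stationary and independent of the data. Then every term has expectation $\E\lg(m/m_S)$. Dividing by $n$ and letting $n\to\infty$ gives \eqref{eq-dual}.

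\subsection{Proof of Theorem \ref{th-upper}}\label{app-upper}
Lemma \ref{lm-delta} gives $\Delta(4k)\leq65\Delta(k)$. Replacing $(k,\epsilon)$ by $(4k,65\epsilon)$, we may assume that $k\geq4$. Let $a_s\geq0$ be an integer nearest to $-k\lg p(s)$, and put
\begin{align*}
u_s=a_s+k\lg p(s),\qquad M=\frac{k}{2\epsilon},\qquad b_j=M2^{j/k}\quad(j\in\mathbb{Z}).
\end{align*}
By \eqref{eq-d2},
\begin{align}
\Bigl|b_j-\sum_sb_{j-a_s}\Bigr|\leq1\qquad\text{for }0\leq j\leq k. \label{eq-slip}
\end{align}
Let $r$ be the largest integer such that
\begin{align}
b_{j+1-a_s}-b_{j-a_s}\geq9d^22^r\qquad\text{for all }j\geq0\text{ and }s\in\cS. \label{eq-r}
\end{align}
Since $p(s)/2\leq2^{-a_s/k}\leq1$, we have $2^r=\Theta(1/\epsilon)$. In particular, $r\geq1$ if $\epsilon_0$ is small.

\subsubsection{Corners}
Fix $s_0\in\cS$, and write $\langle b\rangle_i=2^i\lfloor b/2^i\rfloor$. For $0\leq j\leq k$ and $i\geq0$, define the \emph{corners} of level $i$ and their components by
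\begin{align*}
c^\pm_{j,i}=\langle b_j\rangle_i\pm3d^22^i,\qquad
(c^\pm_{j,i})_s=\langle b_{j-a_s}\rangle_i\pm3d\,2^i\quad(s\neq s_0).
\end{align*}
The $s_0$-component is chosen so that the components add up to $c^\pm_{j,i}$. All components are multiples of $2^i$. By \eqref{eq-slip}, the difference $(c^\pm_{j,i})_{s_0}-(b_{j-a_{s_0}}\pm3d\,2^i)$ lies in $[-2^i-1,\,(d-1)2^i+1]$. Hence, for every $s$,
\begin{align}
2d\,2^i\leq\pm\bigl((c^\pm_{j,i})_s-b_{j-a_s}\bigr)\leq4d\,2^i. \label{eq-corner}
\end{align}
For $j=0,1,\ldots,k-1$ in turn, we list the corners
\begin{align*}
c^-_{j,r},\ c^-_{j,r-1},\ \ldots,\ c^-_{j,0},\ c^+_{j,0},\ \ldots,\ c^+_{j,r-1},\ c^+_{j,r},
\end{align*}
and we end the list with $c^-_{k,r+1}$. By \eqref{eq-r}, \eqref{eq-corner}, and $12d\leq9d^2$, every component is non-decreasing along the list. The components are positive, because $b_{-a_s}\geq b_{1-a_s}-b_{-a_s}\geq9d^22^r$. Put $c^*=c^-_{0,r}$. The last corner equals $2c^*$, and its components are twice those of $c^*$.

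\subsubsection{Cut set and splitting}
The listed corners divide $[c^*,2c^*]$ into \emph{pieces}. The \emph{mesh} of a piece is $2^i$, where $i$ is the smaller of the levels of its two ends. In each piece, we take as cuts all multiples of its mesh. Extending by doubling and halving gives a cut set $\cM$ with two properties.
\begin{itemize}
\item[(a)] Every positive multiple of $2^r$ not exceeding $2c^*$ is a cut. To see this, double it until it lies in $[c^*,2c^*]$.
\item[(b)] For $0\leq j<k$ and $0\leq i<r$, every multiple of $2^i$ within distance $8d\,2^i$ of $b_j$ is a cut. Indeed, since $4d\leq3d^2-1$, it lies between $c^-_{j,i+1}$ and $c^+_{j,i+1}$, where every mesh is at most $2^i$.
\end{itemize}
In a piece of mesh $2^i$, we join the component vectors of the two ends by a path that raises one component by $2^i$ at each step. This defines $(m_s)_s$ for all cuts $m\in[c^*,2c^*]$. We extend it by $(2m)_s=2m_s$.

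To obtain a splitting, it remains to check that each component $y=m_s$ is a cut. If $m$ lies in a piece of mesh $2^r$, this follows from (a). Otherwise the piece has mesh $2^i$ with $i<r$, and both its ends have the same index $j$. By \eqref{eq-corner}, $y$ is a multiple of $2^i$ within distance $8d\,2^i$ of $b_{j-a_s}$. Write $j-a_s=j'-nk$ with $0\leq j'<k$ and $n\geq0$. Then $2^ny$ is a multiple of $2^{i+n}$ within distance $8d\,2^{i+n}$ of $b_{j'}$.

If $i+n<r$, then $2^ny$ is a cut by (b). If $i+n\geq r$, we use $y\leq b_{j-a_s}+4d\,2^r$ and \eqref{eq-r} to get
\begin{align*}
2^ny\leq b_{j'+1}-(9d^2-4d)2^r\leq b_k-(6d^2+2)2^r\leq2c^*,
\end{align*}
so $2^ny$ is a cut by (a). In both cases, $y$ is a cut.

The number of states is the number of gaps in $[c^*,2c^*)$. There are $(2r+1)k$ pieces of mesh less than $2^r$, and each contains $O(d^2)$ gaps. The other pieces contain at most $M/2^r=O(k)$ gaps in total. Hence there are $O(k\lg(1/\epsilon))$ states.

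\subsubsection{Average code length}
Let $m\in[M,2M)$ be a stationary random cut, and let $S\sim p$ be independent of it. Put
\begin{align*}
U=k\lg\frac{m}{M},\qquad U'=k\lg\frac{m_S}{M}+a_S,\qquad V=U'-U,\qquad j=\lfloor U\rfloor.
\end{align*}
By stationarity, $U$ and $U'$ have the same distribution modulo 1.

Since $b_j\leq m<b_{j+1}$, the cut $m$ lies between $c^-_{j,0}$ and $c^+_{j+1,0}$, where the latter is replaced by $2c^+_{0,0}$ if $j=k-1$. Monotonicity and \eqref{eq-corner} give $b_{j-a_s}-8d\leq m_s\leq b_{j+1-a_s}+8d$. As $b_{j-a_s}\geq p_{\min}M/2$, it follows that
\begin{align*}
j-\gamma\leq U'\leq j+1+\gamma
\end{align*}
for a constant $\gamma=O(k/M)=O(\epsilon)$. We take $\epsilon_0$ so small that $\gamma\leq1$.

Let $\psi$ be the function of period 1 that equals $t(1-t)$ on $[0,1]$. On $[-\gamma,1+\gamma]$, we have $\psi(t)\leq t(1-t)+2\gamma$. Therefore
\begin{align*}
\psi(U')\leq\psi(U)+\bigl(1-2(U-j)\bigr)V-V^2+2\gamma.
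\end{align*}
Since $\E\psi(U')=\E\psi(U)$, we obtain
\begin{align}
\E V^2\leq\E\bigl|\E[V|m]\bigr|+2\gamma. \label{eq-V}
\end{align}

Now put $W=\lg(p(S)m/m_S)=(u_S-V)/k$. Lemma \ref{lm-dual} gives $\E W=R$. We have $\E[2^{-W}|m]=\sum_sm_s/m=1$, and so $\E[W|m]\geq0$ by Jensen's inequality. Hence \eqref{eq-V} and \eqref{eq-d2} give
\begin{align*}
\E V^2\leq\epsilon+kR+2\gamma.
\end{align*}
Since $|V|\leq2$ and $k\geq4$, we have $|W|\leq1$. Thus $2^{-W}\leq1-(W-W^2)\ln2$, which gives $\E W\leq\E W^2$. Consequently,
\begin{align*}
k^2R\leq\E(u_S-V)^2\leq2\E u_S^2+2\E V^2\leq2kR+O(\epsilon).
\end{align*}
As $2k\leq k^2/2$, we conclude that $R=O(\epsilon/k^2)$.

\subsection{Proofs of Lemmas \ref{lm-drift} and \ref{lm-spread}}\label{app-spread}
\emph{Lemma \ref{lm-drift}.} Given $Y=y$, a pair $(x,s)$ with $F_x^-(s)=y$ has probability $p(s)Q(x)/Q(y)$. So \eqref{eq-kraft} says that $\E[2^{-Z}|Y]\leq1$. Jensen's inequality gives $\E[Z|Y]\geq0$, and hence $\E|\E[Z|Y]|=R$.

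Put $\chi(z)=\min\{z^2/2,|z|\}$ and $w(z)=2^{-z}-1+z\ln2$. Then $w\geq0.3\chi$. For $z\leq0$, this follows from $w(z)\geq(z\ln2)^2/2$. For $z>0$, it holds because $w(z)/z^2$ decreases, $w(z)/z$ increases, and $w(2)>0.6$. Since $\E w(Z)\leq R\ln2$, we get $\E\chi(Z)\leq2.5R$. The inequality $\|z\|^2\leq2\chi(z)$ now gives $\E\|Z\|\leq\sqrt{5R}$.

The derivative $g'$ vanishes somewhere on $\T$, so $\|g'\|_\infty\leq\|g''\|_\infty/2$. Therefore
\begin{align*}
|g(t+z)-g(t)-zg'(t)|\leq\chi(z)\|g''\|_\infty.
\end{align*}
Take $t=\theta(Y)$ and $z=Z$, and note that $|\E[Zg'(\theta(Y))]|\leq R\|g''\|_\infty/2$. Then \eqref{eq-drift} follows from \eqref{eq-phase} and $Y\sim Q$.

\emph{Lemma \ref{lm-spread}.} Put $K=100/h$ and $\rho=\rho(K)$. We may assume that $\rho>0$. Let $\mu$ be the distribution of $\theta(X)$, and let $\Lambda_h(t)=h^{-1}\max\{1-\|t\|/h,0\}$. The probability density $f=\mu*\Lambda_h$ has integral at most $1/8$ outside a set of measure at most $1/2$. Hence
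\begin{align}
f<1/2\quad\text{on a set of measure at least }1/4. \label{eq-small}
\end{align}

Let $P$ be convolution on $\T$ with the distribution of $\lg p(S)$, and let $B$ be convolution with $\Lambda_{1/K}$. With $\tau=\rho/h^2$, define
\begin{align*}
\cL=(1-P)+\tau(1-B),\qquad \partial v(t)=\frac{v(t+h)-2v(t)+v(t-h)}{h^2}.
\end{align*}
The signed measure $\cL\mu$ has total mass zero. So $\cL\mu=\lambda''$ in the sense of distributions, for a continuous function $\lambda$ with mean zero. Convolving with $\Lambda_h$ gives $\cL f=\partial\lambda$.

By \eqref{eq-drift} and $\|g-Bg\|_\infty\leq\|g''\|_\infty/K^2$, we have $|\int\lambda g''|\leq(3R+\tau/K^2)\|g''\|_\infty$ for every $C^2$ function $g$. For each continuous $v$ with $|v|\leq1$, we can choose $g''=v-\int v$. It follows that
\begin{align}
\|\lambda\|_1\leq\eta,\qquad\text{where }\eta=6R+2\cdot10^{-4}\rho. \label{eq-eta}
\end{align}

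Fix $\kappa>0$. At frequency $k$, the Fourier multiplier of $\cL+\kappa$ is
\begin{align*}
\Bigl(1-\sum_sp(s)\mathrm{e}^{-2\pi\mathrm{i}k\lg p(s)}\Bigr)+\tau\Bigl(1-\frac{\sin^2(\pi k/K)}{(\pi k/K)^2}\Bigr)+\kappa.
\end{align*}
The first term has nonnegative real part, and the others are real and nonnegative. So the modulus is at least $\rho k^2$ for $1\leq|k|\leq K$, and at least $\tau/2\geq\rho$ for $|k|>K$. The multiplier of $\partial$ has modulus at most $\min\{4\pi^2k^2,4/h^2\}$. Hence, on the functions in $L^2(\T)$ with mean zero,
\begin{align}
\|(\cL+\kappa)^{-1}\|_{2\to2}\leq1/\rho,\qquad\|(\cL+\kappa)^{-1}\partial\|_{2\to2}\leq40/\rho. \label{eq-mult}
\end{align}
The second bound holds on all of $L^2(\T)$, since $\partial$ annihilates constants.

We next decompose $\lambda$. For a continuous function $v\geq0$, the map
\begin{align*}
u\mapsto\frac{\max\{v+Pu+\tau Bu-24\eta,\,0\}}{1+\tau+\kappa}
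\end{align*}
is a contraction of $C(\T)$. Its fixed point $u\geq0$ satisfies
\begin{align*}
v-(\cL+\kappa)u=\min\{v+Pu+\tau Bu,\,24\eta\}.
\end{align*}
This function takes values in $[0,24\eta]$, has integral at most $\int v$, and equals $24\eta$ wherever $u>0$. So $\{u>0\}$ has measure at most $(\int v)/(24\eta)$. Apply this to the positive and negative parts of $\lambda$, and subtract. We obtain
\begin{align*}
\lambda=\lambda_0+(\cL+\kappa)u,\qquad\|\lambda_0\|_\infty\leq24\eta,\qquad\|\lambda_0\|_1\leq\eta,
\end{align*}
where $u$ vanishes outside a set of measure at most $1/24$. Thus $\partial u$ vanishes outside a set of measure at most $1/8$.

The function $G=f-1-\partial u$ satisfies $(\cL+\kappa)G=\partial\lambda_0+\kappa(f-1)$. By \eqref{eq-small}, $G<-1/2$ on a set of measure at least $1/8$. Using \eqref{eq-mult} and $\|\lambda_0\|_2^2\leq24\eta^2$, we get
\begin{align*}
\frac{1}{2\sqrt8}\leq\|G\|_2\leq\frac{40\sqrt{24}\,\eta+\kappa\|f-1\|_2}{\rho}.
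\end{align*}
Letting $\kappa\to0$ gives $\eta\geq\rho/1110$. By \eqref{eq-eta}, $R\geq10^{-4}\rho$.

\subsection{Proofs of Lemma \ref{lm-crowd} and Theorem \ref{th-lower2}}\label{app-crowd}
\emph{Lemma \ref{lm-crowd}.} In this proof, we use the probability density
\begin{align*}
f(t)=N\Pr\{\theta(X)\in[t,t+1/N)\},\qquad t\in\T.
\end{align*}

\subsubsection{Invariance under each shift}
Put $T_sf(t)=f(t-\lg p(s))$, so that $P=\sum_sp(s)T_s$. By \eqref{eq-phase}, $Pf(t)=N\Pr\{\theta(Y)+Z\in[t,t+1/N)\}$. Lemma \ref{lm-drift} therefore gives
\begin{align*}
\|Pf-f\|_1\leq2N\,\E\|Z\|\leq5\cdot2^{-9b}.
\end{align*}
We pass from $P$ to $T_s$ by comparing high powers, as in zero-two laws \cite{OS}. Let $(n_s)_s$ be the symbol counts of $n$ source symbols. Then $P^n$ is the expectation of the shift by $\sum_{s'}n_{s'}\lg p(s')$, and $T_sP^{n-1}$ is the same expectation with the weight $n_s/(np(s))$. Hence
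\begin{align*}
\|T_sP^{n-1}f-P^nf\|_1\leq\E\Bigl|\frac{n_s}{np(s)}-1\Bigr|\leq\frac{1}{\sqrt{np(s)}}.
\end{align*}
With $n=2^{6b}$, the triangle inequality gives, for every $s$,
\begin{align}
\|T_sf-f\|_1\leq2n\|Pf-f\|_1+\frac{1}{\sqrt{np(s)}}=O(2^{-3b}). \label{eq-shift}
\end{align}

\subsubsection{Separated shifts}
Put $\gamma=1/(2d(A+1))$ and $J=\lfloor2^{\gamma b}\rfloor$, where $A$ is given by \eqref{eq-dio}, and let $b>2A$. We claim that for some $s$, the number $\alpha=\lg p(s)$ satisfies
\begin{align}
\|j\alpha\|\geq2^{-b}\qquad\text{for }1\leq j<J. \label{eq-sep}
\end{align}
Otherwise, each $s$ has an integer $1\leq k_s<J$ with $\|k_s\lg p(s)\|<2^{-b}$. Applying \eqref{eq-dio} to $k=\prod_sk_s$ gives $(2J^d)^{-A}\leq J^d2^{-b}$. Then $2^b\leq2^{A+b/2}$, a contradiction.

\subsubsection{Sparse binary expansions}
Choose $0<\beta<1/2$ whose binary entropy is at most $\gamma/2$. Let $\mathcal{D}\subset\T$ be the set of the values of $\lg$ at the binary numbers $1.y_1y_2\cdots y_b$ with at most $\beta b$ nonzero digits $y_i$. Then $|\mathcal{D}|\leq2^{\gamma b/2}$.

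Let $\mathcal{T}$ be the set of $t\in\T$ for which the number of states with phase in $[t,t+1/N)$ is at least 1 and at most $\beta b$. For $t\in\mathcal{T}$, represented in $[0,1)$, each of these states has probability $2^{t+\xi+i}$ for some $0\leq\xi<1/N$ and some integer $i$. Hence $f(t)/N=2^{t+\xi'}\sigma$, where $0\leq\xi'<1/N\leq2^{-b}$ and $\sigma$ is a sum of at most $\beta b$ powers of 2. Such a sum has at most $\beta b$ nonzero binary digits. Keeping its leading $b+1$ digits, we find that
\begin{align}
\operatorname{dist}\bigl(\lg(f(t)/N)-t,\ \mathcal{D}\bigr)\leq3\cdot2^{-b}\qquad\text{for }t\in\mathcal{T}, \label{eq-sparse}
\end{align}
where the distance is taken in $\T$.

\subsubsection{Counting}
By translation invariance,
\begin{align*}
J\int_{\mathcal{T}}f=\int_\T\ \sum_{0\leq j<J:\ t+j\alpha\in\mathcal{T}}f(t+j\alpha)\,\mathrm{d}t.
\end{align*}
By \eqref{eq-shift}, the terms with $|f(t+j\alpha)-f(t)|>2^{-b}f(t+j\alpha)$ contribute at most
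\begin{align*}
2^b\sum_{0\leq j<J}\|f(\cdot+j\alpha)-f\|_1=O(J^22^{-2b}).
\end{align*}
Every other term satisfies $0<f(t+j\alpha)\leq2f(t)$ and $|\lg f(t+j\alpha)-\lg f(t)|\leq2\cdot2^{-b}$. By \eqref{eq-sparse} at $t+j\alpha$, the point $\lg(f(t)/N)-t-j\alpha$ is then within distance $5\cdot2^{-b}$ of $\mathcal{D}$. For a fixed $t$, \eqref{eq-sep} shows that this happens for at most $11|\mathcal{D}|$ values of $j$. Therefore
\begin{align*}
\int_{\mathcal{T}}f\leq O(J2^{-2b})+\frac{22|\mathcal{D}|}{J}=O(2^{-\gamma b/2}),
\end{align*}
which is at most $1/8$ if $b_0$ is large.

If a state $x$ is not crowded, then every $t$ with $\theta(x)\in[t,t+1/N)$ belongs to $\mathcal{T}$. So $x$ contributes $Q(x)$ to $\int_{\mathcal{T}}f$. This proves the lemma.

\emph{Theorem \ref{th-lower2}.} By \eqref{eq-d2} and \eqref{eq-dio}, $\Delta(k)\geq8p_{\min}(2k)^{-2A}$. Theorem \ref{th-lower1} thus gives $R\geq cN^{-2A-2}$ for a constant $c>0$. Hence there is a constant $A'\geq18$ such that
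\begin{align*}
\ell:=\lg\Bigl(2+\frac{1}{RN^2}\Bigr)\leq A'\lg(2N).
\end{align*}
Put $b=\lfloor\ell/A'\rfloor-1$. If $b<\max\{b_0,8/\beta\}$, then $\ell$ is bounded by a constant. In this case \eqref{eq-lower2} follows from Theorem \ref{th-lower1}, with $k$ attaining $\rho(400N)$.

Otherwise, we have $2^b\leq N$ and $RN^2\leq2^{-18b}$, so Lemma \ref{lm-crowd} applies. Let $\cX'$ be the set of crowded states, and put $h=\beta b/(8N)$, which lies in $[1/N,1/2]$. Let $n(t)$ be the number of states with phase within distance $2h$ of $t$. Then $\int_\T n(t)\,\mathrm{d}t\leq4hN=\beta b/2$. On the other hand, $n(t)>\beta b$ whenever $t$ is within distance $h$ of $\theta(\cX')$. These points $t$ therefore form a set of measure at most $1/2$.

Lemma \ref{lm-spread} now gives an integer $1\leq k\leq800N/(\beta b)$ with $\Delta(k)\leq10^4Rk^2$. Since $\ell\leq3A'b$, this proves \eqref{eq-lower2}.

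\subsection{Proofs of Theorems \ref{th-main} and \ref{th-univ}}\label{app-main}
\emph{Theorem \ref{th-main}.} For the upper bound, put $K=N/C_1$, let $k$ attain $\Psi(K)$, and put $\epsilon=\Delta(k)+2^{-K/k}$. Then $\epsilon\leq K^2\Psi(K)$, so $\epsilon\leq\epsilon_0$ for large $N$ by Lemma \ref{lm-psi}. Theorem \ref{th-upper} gives an sAEDS with at most $C_1k\lg(1/\epsilon)\leq N$ states and redundancy at most $C_1\Psi(K)$.

For the lower bound, take any AEDS with at most $N$ states. Let $k$ be given by Theorem \ref{th-lower2}, and put $y=C_2N/k\geq1$. Then $2^{-y}\leq RN^2$ by \eqref{eq-lower2}, and also $2^{-y}\leq2/y^2$. Multiplying these bounds gives $2^{-2y}\leq2Rk^2/C_2^2\leq Rk^2$. Hence
\begin{align*}
\Psi(2C_2N)\leq\frac{\Delta(k)+2^{-2y}}{k^2}\leq(10^4+1)R.
\end{align*}
Since $\Psi$ is non-increasing, we can take $C=\max\{C_1,2C_2\}$.

\emph{Theorem \ref{th-univ}.} The first assertion follows from the upper bound of Theorem \ref{th-main} and Lemma \ref{lm-psi}.

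For the second, let $\mathcal{O}_n$ be the set of sources such that $10^{-4}\rho(400N)>g(N)/N^2$ for some $N\geq n$. It is open, because $\rho(400N)$ is continuous in $p$. By Baire's theorem and Theorem \ref{th-lower1}, it suffices to show that $\mathcal{O}_n$ is dense.

Fix two distinct symbols $s,s'$. The sources $p^0$ for which $\lg(p^0(s)/p^0(s'))$ is a rational number $a/q$ are dense. Given such a $p^0$ and $K=400N$, move probability between $s$ and $s'$ to obtain a source $p$ with
\begin{align*}
\lg\frac{p(s)}{p(s')}=\frac aq+\frac{1}{2qK}.
\end{align*}
For $1\leq k\leq K$, the distance from $k\lg(p(s)/p(s'))$ to $q^{-1}\mathbb{Z}$ is $k/(2qK)$. So $|u_s-u_{s'}|\geq k/(2qK)$ in Lemma \ref{lm-delta}, and \eqref{eq-d2} gives
\begin{align*}
\Delta(k)\geq4p_{\min}(u_s-u_{s'})^2\geq\frac{p_{\min}k^2}{q^2K^2}.
\end{align*}
Thus $\rho(400N)\geq p_{\min}/(400qN)^2$. As $N\to\infty$, we have $p\to p^0$ and $g(N)\to0$. Hence $p\in\mathcal{O}_n$ for large $N$, and $\mathcal{O}_n$ is dense.

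\subsection{Proofs of Corollaries \ref{co-random} and \ref{co-uniform}}\label{app-cor}
\emph{Corollary \ref{co-random}.} We use the following bound, due to Vaughan and Velani \cite{VV} for $d=2$ and to Huang \cite[Theorem 1]{Huang} for $d\geq3$. Let $\Sigma\subset\mathbb{R}^d$ be a compact smooth hypersurface, possibly with boundary, whose Gaussian curvature does not vanish. For $J\geq1$ and $0<\zeta<1/2$, the number of pairs $(a,k)\in\mathbb{Z}^d\times\{1,\ldots,\lfloor J\rfloor\}$ such that $a/k$ is within distance $\zeta/k$ of $\Sigma$ in the maximum norm is $O(\zeta J^d+J^{d-1+\nu})$ for every $\nu>0$. The constant depends only on $\Sigma$ and $\nu$. We take $\nu=1/4$.

The vectors $(-\lg p(s))_s$ form the hypersurface $\sum_s2^{-z_s}=1$. Its curvature does not vanish, since $\sum_s2^{-z_s}$ has a nonzero gradient and a positive definite Hessian.

Fix a compact set $\mathcal{K}$ of sources, and let the constants in the next two displays depend only on $\mathcal{K}$. Suppose that $p\in\mathcal{K}$ and $\Delta(k)\leq\epsilon\leq1/8$. By \eqref{eq-d2}, there is a point $a/k$ within distance $O(\sqrt\epsilon/k)$ of $(-\lg p(s))_s$. Adding $\lg\sum_s2^{-a_s/k}$ to each coordinate moves this point by at most $2\epsilon/k$ onto a fixed compact part of the hypersurface. So the set of $p\in\mathcal{K}$ with $\Delta(k)\leq\epsilon$ for some $J/2<k\leq J$ has measure
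\begin{align*}
O\Bigl(\bigl(\epsilon J^d+J^{d-3/4}\bigr)(\sqrt\epsilon/J)^{d-1}\Bigr)=O\bigl(J\epsilon^{(d+1)/2}+J^{1/4}\epsilon^{(d-1)/2}\bigr).
\end{align*}
Put $\omega=2/(d+1)$, and note that $\omega(d-1)/2\geq1/3$. Summing over dyadic ranges of $k$, we obtain, for any fixed $c_1,c_2>0$,
\begin{align}
\limsup_{K\to\infty}\ \operatorname{meas}\bigl\{p\in\mathcal{K}\,\big|\,\Delta(k)\leq c_2K^{-\omega}\text{ for some }1\leq k\leq c_1K\bigr\}=O\bigl(c_1c_2^{(d+1)/2}\bigr). \label{eq-meas}
\end{align}
Since $p$ has a density and $\mathcal{K}$ can carry almost all of its probability, the event in \eqref{eq-meas}, without the restriction to $\mathcal{K}$, has probability at most $\delta/3$ when $c_1c_2^{(d+1)/2}$ is small and $K$ is large.

For a lower bound on $\Psi(N)$, put $K=(d+1)N/\lg N$. The terms of \eqref{eq-def} with $K<k\leq N$ are at least $N^{-2-\omega/2}$. Take $c_1=1$ and a small $c_2$ in \eqref{eq-meas}. With probability at least $1-\delta/3$, all terms with $k\leq K$ are at least $c_2K^{-2-\omega}$. Then $\Psi(N)\geq c_2K^{-2-\omega}$ for large $N$.

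For an upper bound, put $K=N/\lg N$, and let $s_0$ be a most probable symbol. With $u_s=a_s+k\lg p(s)$, consider
\begin{align*}
|k|\leq K,\qquad|u_s|\leq K^{-\omega/2}\quad(s\neq s_0),\qquad\Bigl|\sum_sp(s)u_s\Bigr|\leq K^{-\omega}.
\end{align*}
These $d+1$ linear forms in $(k,a)$ have a determinant of modulus $p(s_0)<1$, and the product of the bounds is 1. Minkowski's theorem gives a nonzero integer solution. It satisfies $|u_{s_0}|\leq2dK^{-\omega/2}$. For large $K$, the value $k=0$ would force $a=0$, so we may take $k\geq1$.

By \eqref{eq-d1}, $\Delta(k)\leq c_2K^{-\omega}$, where now $c_2$ depends only on $d$. By \eqref{eq-meas} with a small $c_1$, we have $k>c_1K$ with probability at least $1-\delta/3$. Since $2^{-N/k}\leq1/N\leq K^{-\omega}$, we then have $\Psi(N)\leq(c_2+1)c_1^{-2}K^{-2-\omega}$.

Finally, almost every source is Diophantine by Lemma \ref{lm-dio}. Hence, for a sufficiently large fixed $C$, the sources that satisfy \eqref{eq-main} for all $N\geq C$ have probability at least $1-\delta/3$. Applying the above bounds to $\Psi(CN)$ and $\Psi(N/C)$ proves \eqref{eq-random}.

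\emph{Corollary \ref{co-uniform}.} The source is Diophantine by Lemma \ref{lm-dio}. By Theorem \ref{th-main}, it suffices to prove the assertions for $\Psi$. We have $\Delta(k)=2|\sin(\pi k\lg d)|=\Theta(\|k\lg d\|)$. Let $k\geq2$ be the denominator of a convergent of $\lg d$, and put $\eta_k=k\|k\lg d\|\leq1$. For $K=2k\lg k$,
\begin{align*}
\Psi(K)\leq\frac{2\pi\eta_k+1/k}{k^3}=O\Bigl(\Bigl(\eta_k+\frac1k\Bigr)\Bigl(\frac{\lg K}{K}\Bigr)^3\Bigr).
\end{align*}
This proves the first assertion. If the partial quotients are unbounded, then $\eta_k\to0$ along a subsequence, so $\Psi(K)$ is not $\Theta(((\lg K)/K)^3)$.

If they are bounded, consecutive denominators have bounded ratios, and the upper bound extends to all large $K$ by monotonicity. Moreover, $\Delta(k)\geq c/k$ for all $k\geq1$ and some $c>0$. The terms of \eqref{eq-def} with $k\leq2K/\lg K$ are then at least $c((\lg K)/(2K))^3$, and the other terms are at least $K^{-5/2}$. This gives the matching lower bound.

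\end{document}
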